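# A Short Proof of Asymptotic Normality for Santos's Instrumental Variables Estimator of Linear Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Santos (2011) constructed a $\sqrt n$ asymptotically normal estimator of a linear functional in a nonparametric instrumental variables model where neither the structural function nor the nuisance parameter need be identified. We give a short, self-contained proof of that theorem for the same estimator. As in the original, the regressor has a smooth positive density on a cube, and the nuisance parameter and a Riesz representer belong to a Hölder class of order above half the dimension of the instrument. Two exact identities reduce the theorem to a variance calculation for one random linear functional. No entropy bound or Hausdorff convergence result is used. The argument also removes the eigenvalue and growth conditions on the series basis, and lets the threshold defining the estimated set be $o(n^{-1/2})$ rather than $o(n^{-2/3})$, provided it dominates the squared first stage errors.

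**Keywords:** Instrumental variables, partial identification, bias correction.

**JEL Codes:** C13, C14, C26.

## 1 Introduction

Consider a structural equation with an endogenous regressor $X$ and an instrument $Z$,
$$Y=m_0(X)+\epsilon,\qquad E[\epsilon|Z]=0. \tag{1}$$
This restriction need not determine $m_0$. It may nevertheless determine a functional
$$\langle\nu,m_0\rangle\equiv\int\nu(x)m_0(x)\,dx \tag{2}$$
with $\nu$ known, such as a weighted average derivative. Indeed, let $f$ be the density of $X$. Every bounded solution $\theta$ of
$$f(X)E[\theta(Z)|X]=\nu(X) \tag{3}$$
satisfies $\langle\nu,m_0\rangle=E[m_0(X)\theta(Z)]=E[Y\theta(Z)]$. Severini and Tripathi (2012) show that, under regularity conditions, the existence of a square integrable solution is necessary for $\sqrt n$ estimability.

Equation (3) may have many solutions. Santos (2011) estimates the solution set, selects an element $\hat\theta_0$ of the estimate, and adds a bias correction to the sample mean of $Y\hat\theta_0(Z)$. His main result, Theorem 4.2, is that this estimator is asymptotically normal under smoothness and rate conditions, provided the parameter space contains a certain Riesz representer. The difficulty is that a kernel density estimate, a series regression, the selected solution and the correction all come from one sample. His proof passes through fourteen intermediate results. It also draws on the series theory of Newey (1997), Huang (2003) and Ai and Chen (2003), and on symmetrization, entropy and Donsker theorems from van der Vaart and Wellner (1996).

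We prove the theorem by a shorter route. The estimator and the criterion defining its correction can both be written exactly in terms of one random linear functional $L_n$, which does not involve the series regression. For each $\theta$, $L_n(\theta)$ is a U-statistic whose mean and variance are easily bounded. Because $L_n$ is linear, the variance bound alone controls it uniformly over a Hölder class. The only further facts needed about $\hat\theta_0$ are its consistency and the constraint that it satisfies by definition. Beyond textbook analysis, the law of large numbers and the central limit theorem, everything we use is proved below.

The closest later work is Li, Miao and Tchetgen Tchetgen (2023). They carry Santos's scheme, including its Hausdorff rates and its $o(n^{-2/3})$ threshold, to a missing data problem with no estimated density. Escanciano and Li (2021) and Chen (2021) obtain normality without identification for other regularized estimators. Bennett et al. (2023) and Shen et al. (2026) do so for debiased minimax estimators that use sample splitting. These results concern different estimators, and we know of no other proof for the one studied here.

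Several of our ingredients are familiar. The Riesz representer in the weak norm comes from Ai and Chen (2003). Remainders that are products of two errors are central to Chernozhukov et al. (2018) and Bennett et al. (2023), and the corresponding property of series approximation errors appears in Newey (1994). We use the U-statistic projection of Hoeffding (1948), as do Powell, Stock and Stoker (1989) and, at a single nuisance function, Santos. Our uniformity lemma is a variant of the classical fact that smoothness above half the dimension gives a Hilbert–Schmidt embedding. Its proof uses piecewise polynomials as in Birman and Solomyak (1967); see Kloeckner (2020) for related bounds on empirical measures. Our contribution is the reduction to $L_n$, which makes these elementary tools sufficient.

Section 2 defines the nuisance estimator and establishes its consistency. Section 3 gives the reduction and the main result, and checks that the original theorem is covered. Section 4 concludes. Notation and proofs are in the appendices. The prefix "S" marks statements in the July 2010 draft of Santos (2011).

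## 2 Nuisance Parameter

### 2.1 Criterion Functions

Let $X$ have support $\mathcal X=[0,1]^{d_x}$ and let $Z$ have support $\mathcal Z\subset\mathbb R^{d_z}$. The parameter space $\Theta$ is a set of functions on $\mathcal Z$, and $\Theta_n\subseteq\Theta$ is a sieve. Define
$$A\theta(x)\equiv f(x)E[\theta(Z)|X=x],\qquad Q(\theta)\equiv\|\nu-A\theta\|_2^2,\qquad \Theta_0\equiv\{\theta\in\Theta:Q(\theta)=0\}, \tag{4}$$
where $\|\cdot\|_2$ is the population $L^2$ norm. Thus $\Theta_0$ consists of the solutions of (3) in $\Theta$.

In sample expressions we identify a function with the vector of its values at the $n$ observations. Vectors are multiplied coordinatewise, and $\langle a,b\rangle_n\equiv n^{-1}\sum_i a_ib_i$, with norm $\|\cdot\|_n$. For a generalized kernel $K_h$ and a bandwidth $h=h_n$, the leave-one-out density estimator is
$$\hat f_i\equiv\frac1{n-1}\sum_{j\ne i}\kappa_h(X_i,X_j),\qquad \kappa_h(x,t)\equiv h^{-d_x}\prod_{k=1}^{d_x}K_h\Big(\frac{x_k-t_k}{h},x_k\Big). \tag{5}$$

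Let $\mathcal P_n$ be the span of $k_n$ square integrable functions of $X$. Let $\hat E$ be the orthogonal projection of $\mathbb R^n$ onto the sample vectors of $\mathcal P_n$, that is, series regression. The sample counterparts of (4) are
$$\hat A\theta\equiv\hat E(\hat f\theta),\qquad \hat m(\theta)\equiv\hat E\nu-\hat A\theta,\qquad Q_n(\theta)\equiv\|\hat m(\theta)\|_n^2. \tag{6}$$
Given a threshold $\tau_n$ and a selection criterion $M_n:\Theta\to\mathbb R$, Santos's nuisance estimator is
$$\hat\theta_0\in\arg\min_{\theta\in\hat\Theta_0}M_n(\theta),\qquad \hat\Theta_0\equiv\{\theta\in\Theta_n:Q_n(\theta)\le\tau_n\}. \tag{7}$$
If $\hat\Theta_0$ is empty, let $\hat\theta_0$ be any element of $\Theta$. Ties may be broken arbitrarily throughout, with statements read in outer probability if the choice is not measurable.

### 2.2 Element Consistency

Let $\underline\alpha$ be the largest integer strictly below $\alpha>0$. A class of functions on a compact set is *Hölder bounded of order $\alpha$* if the functions and their derivatives up to order $\underline\alpha$ are uniformly bounded and
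$$|\theta(z')-T_z\theta(z')|\le C\|z'-z\|^\alpha \tag{8}$$
for all members $\theta$ and all points $z,z'$ of the set. Here $T_z\theta$ is the Taylor polynomial of degree $\underline\alpha$ at $z$. Topological statements about $\Theta$ refer to the supremum norm $\|\cdot\|_\infty$.

**Assumption 2.1.** (i) The observations $(Y_i,X_i,Z_i)$ are i.i.d., satisfy (1), and have $E[Y^2]<\infty$; (ii) on $\mathcal X$, the density $f$ is bounded away from zero and Hölder bounded of order $r>0$; (iii) $\mathcal Z$ is compact.

**Assumption 2.2.** For $h>0$ and $t\in[0,1]$: (i) $\int K_h(s,t)ds=1$, and $\int s^jK_h(s,t)ds=0$ for $1\le j\le\underline r$; (ii) $K_h(s,t)$ is uniformly bounded; (iii) $K_h(\cdot,t)$ vanishes outside $[(t-1)/h,t/h]\cap\mathcal K$, for a fixed compact interval $\mathcal K$; (iv) for $t\in(0,1)$ and all $s$, $K_h(s,t+hs)\to K_0(s,t)$ as $h\to0$, where $\int K_0(s,t)ds=1$.

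**Assumption 2.3.** (i) $\Theta$ is Hölder bounded of order $m>d_z/2$, the sets $\Theta$ and $\Theta_n$ are closed, and $\Theta_0\ne\emptyset$; (ii) there are $\Pi_n\theta\in\Theta_n$ with $\sup_{\Theta}\|\theta-\Pi_n\theta\|_\infty=O(\delta_n)$; (iii) $\sup_\Theta\inf_{p\in\mathcal P_n}\|A\theta-p\|_2=O(\eta_n)$.

**Assumption 2.4.** (i) $M_n$ is continuous, and $\sup_\Theta|M_n-M|=o_p(1)$ for a continuous nonrandom $M$; (ii) $M$ has a unique minimizer $\theta_0$ on $\Theta_0$.

**Assumption 2.5.** $h^r=o(n^{-1/2})$, $\rho_n^2=o(\tau_n)$ and $\tau_n=o(n^{-1/2})$, where
$$\rho_n^2\equiv\frac{k_n}{n}+\eta_n^2+\frac1{nh^{d_x}}+h^{2r}+\delta_n^2. \tag{9}$$

The rate $\rho_n$ collects the errors of the series regression, the density estimator and the sieve. By the Arzelà–Ascoli theorem $\Theta$ is compact, so the minima defining our estimators are attained.

**Remark 2.1.** Santos writes the smoothness condition as a bound on the Hölder norm $\|\cdot\|_{\infty,m}$. This gives (8) directly when $m\le1$. It gives (8) for every $m$, by Taylor's theorem, when the norm is taken over a convex set containing $\mathcal Z$. The original leaves the regularity of the domain implicit but relies on it, since it invokes Theorem 2.7.1 of van der Vaart and Wellner (1996), which is stated for convex domains. Without some such reading, even the compactness asserted in Remark S3.4 can fail: take the indicators of infinitely many separated intervals of $\mathcal Z$. Similarly, we read the bound in Assumption S3.2(ii) as holding on the whole support of the kernel, which is how the original proof uses it. ■

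**Theorem 2.1.** *Under Assumptions 2.1–2.5, $\hat\Theta_0\neq\emptyset$ with probability tending to one, and $\|\hat\theta_0-\theta_0\|_\infty=o_p(1)$.*

We will not need a rate for $\hat\theta_0$ in any population norm, nor convergence of the set $\hat\Theta_0$.

## 3 Asymptotic Normality

The bias correction is built from a Riesz representer of $\theta\mapsto E[Y\theta(Z)]$.

**Assumption 3.1.** There is $\tilde v\in\Theta$ such that $g\equiv A\tilde v$ satisfies $E[Y\theta(Z)]=E[g(X)A\theta(X)]$ for all $\theta\in\Theta$.

### 3.1 Remainder Correction

Santos estimates the representer by
$$\hat v\in\arg\min_{\theta\in\Theta_n}C_n(\theta),\qquad C_n(\theta)\equiv\|\hat A\theta\|_n^2-2\langle Y,\theta\rangle_n, \tag{10}$$
and the functional $\langle\nu,m_0\rangle$ by
$$\hat\psi\equiv\langle Y,\hat\theta_0\rangle_n+\langle\hat A\hat v,\hat m(\hat\theta_0)\rangle_n. \tag{11}$$
The second term of (11) is his correction $\hat r_n(\hat\theta_0)$.

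Let $g_n$ be the *population* $L^2$ projection of $g$ onto $\mathcal P_n$. For bounded Borel functions $u$ on $\mathcal Z$, define
$$L_n(u)\equiv\frac1n\sum_{i=1}^n u(Z_i)\{Y_i-g_n(X_i)\hat f_i\}. \tag{12}$$
Since $g_n\in\mathcal P_n$, we have $\langle g_n,\hat Ew\rangle_n=\langle g_n,w\rangle_n$ for every vector $w$. Hence
$$\langle Y,\theta\rangle_n=L_n(\theta)+\langle g_n,\hat A\theta\rangle_n,\qquad \langle g_n,\hat A\theta\rangle_n=\langle g_n,\nu\rangle_n-\langle g_n,\hat m(\theta)\rangle_n .$$
Substitution in (10) and (11) gives two exact identities:
$$C_n(\theta)=\|\hat A\theta-g_n\|_n^2-\|g_n\|_n^2-2L_n(\theta), \tag{13}$$
$$\hat\psi=L_n(\hat\theta_0)+\langle g_n,\nu\rangle_n+\langle\hat A\hat v-g_n,\hat m(\hat\theta_0)\rangle_n. \tag{14}$$

By (13), a uniform bound on $L_n$ forces $\hat A\hat v$ to be close to $g_n$. The last term of (14) is then a product of two small factors, and the limit distribution comes from the first two terms. The next theorem supplies both the bound and the limit. Write
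$$\varphi\equiv\theta_0(Z)\{Y-g(X)f(X)\}=\theta_0(Z)\{Y-E[\tilde v(Z)|X]f^2(X)\},$$
and let $\varphi_i$ be its value at observation $i$. This variable is square integrable, and it has mean zero by Assumption 3.1.

**Theorem 3.1.** *Under Assumptions 2.1–2.5 and 3.1, $\sup_\Theta|L_n(\theta)|=O_p(n^{-1/2})$ and*
$$\sqrt n\{L_n(\hat\theta_0)+\langle g_n,\nu\rangle_n-\langle\nu,m_0\rangle\}=\frac1{\sqrt n}\sum_{i=1}^n\varphi_i+o_p(1). \tag{15}$$

### 3.2 Main Result

**Theorem 3.2.** *Under Assumptions 2.1–2.5 and 3.1,*
$$\sqrt n\{\hat\psi-\langle\nu,m_0\rangle\}=\frac1{\sqrt n}\sum_{i=1}^n\varphi_i+o_p(1)\ \xrightarrow{\ \mathcal L\ }\ N(0,\sigma^2), \tag{16}$$
*where $\sigma^2=E\big[\theta_0^2(Z)\{Y-E[\tilde v(Z)|X]f^2(X)\}^2\big]$.*

**Remark 3.1.** Theorem 3.2 contains Theorem S4.2.¹ The estimator and the limit are the same, and the original hypotheses imply ours as follows.

- Assumptions 2.1 and 2.2, and the condition $h^r=o(n^{-1/2})$, are parts of S3.1 and S3.2.
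- Assumption 2.3 follows from S3.4 and the first half of S3.3(ii), with $\eta_n$ the approximation rate stated there. Assumption 3.1 follows from the first half of S4.1(i).
- Theorem S4.2 takes $\Theta$ convex, $M$ strictly convex, and $M_n$ continuous and uniformly consistent for $M$. Then $M$ is a uniform limit of continuous functions, so it is continuous. It has a unique minimizer on the compact convex set $\Theta_0$, which gives Assumption 2.4.
- Its threshold is $\tau_n=b_n/a_n$, with $a_n=O(\rho_n^{-2})$, $b_n\to\infty$ and $n^{2/3}b_n=o(a_n)$. Thus $\rho_n^2/\tau_n=O(1/b_n)\to0$ and $\tau_n=o(n^{-2/3})$, which gives Assumption 2.5. ■

**Remark 3.2.** We do not use the eigenvalue bounds in S3.3(i), the second half of S3.3(ii), Assumption S3.3(iii), the smoothness condition in S4.1(i), or Assumption S4.1(ii). Given $h^r=o(n^{-1/2})$, an admissible threshold exists whenever
$$k_n=o(n^{1/2}),\qquad \eta_n+\delta_n=o(n^{-1/4}),\qquad nh^{2d_x}\to\infty .$$
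In particular $r>d_x$ suffices for the density, in place of $r>3d_x/2$. The weaker threshold condition comes from (13), which completes the square in the sample norm and so avoids comparing $C_n$ with its population limit. ■

¹ Our copy of Theorem S4.2 has evident misprints. We read it in accordance with Theorem S3.1, Corollary S3.1, Proposition S3.1 and the variance estimator (S51). The rates are then those listed in Remark 3.1, $M$ is strictly convex and minimized on $\Theta_0$, and the residual in $\sigma^2$ is squared. Any exponent of at least $1/2$ in place of $2/3$ is also covered.

## 4 Conclusion

Under the smoothness, representer and rate conditions above, the limit distribution of Santos's estimator is governed by the single linear functional (12). Its variance controls the estimated representer and also justifies replacing the selected nuisance function by its limit. Partial identification enters only through the compactness argument that gives consistency.

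## APPENDIX A - Notation and Definitions

| Symbol | Meaning |
|---|---|
| $a\lesssim b$ | $a\le Cb$ for large $n$, with $C$ independent of $n$ and of the functions, points and indices that vary |
| $\mathbb G_n[w]$ | $n^{-1/2}\sum_i(w_i-E[w])$ |
| $O_i$ | the observation $(Y_i,X_i,Z_i)$ |
| $f_h(x)$ | $E[\kappa_h(x,X)]$ |
| $S_h\phi(x)$ | $\int_{\mathcal X}\phi(t)\kappa_h(t,x)\,dt$ |

Assumptions 2.1–2.5 are in force throughout Appendix B. Since $f$ is bounded above and away from zero, $\|\cdot\|_2$ is equivalent to the Lebesgue $L^2$ norm for functions on $\mathcal X$. Also $|Au|\lesssim\|u\|_\infty$ almost surely. In particular $\nu=A\theta_0$ and $g$ are essentially bounded.

## APPENDIX B - Proofs of Results

**Lemma 1.** *(i) $\|f_h-f\|_\infty\lesssim h^r$, $\sup_xE[\kappa_h^2(x,X)]\lesssim h^{-d_x}$, and $\|\hat f-f\|_n=O_p(\rho_n)$. (ii) For every square integrable $\phi$, $\|S_h\phi\|_2\lesssim\|\phi\|_2$ and $\|S_h\phi-\phi\|_2\to0$.*

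**Proof:** Assumptions 2.2(ii)–(iii) give
$$|\kappa_h(x,t)|\lesssim h^{-d_x}1\{\|x-t\|\le Ch\}. \tag{17}$$
They also give $f_h(x)=\int f(x-hs)\prod_kK_h(s_k,x_k)\,ds$, where $x-hs\in\mathcal X$ on the support of the kernel. Expand $f$ at $x$. The Taylor polynomial integrates to $f(x)$ by Assumption 2.2(i), and the remainder is $O(h^r)$ uniformly in $x$. The second claim in (i) follows from (17). Conditioning on $X_i$ then gives $E[(\hat f_i-f(X_i))^2]\lesssim h^{2r}+(nh^{d_x})^{-1}$, which proves the third.

For (ii), Cauchy–Schwarz and (17) give $(S_h\phi(x))^2\lesssim h^{-d_x}\int_{\mathcal X}\phi^2(t)1\{\|x-t\|\le Ch\}dt$. Integration over $x$ yields the norm bound. If $\phi$ is continuous and $x$ is interior to $\mathcal X$, then for small $h$
$$S_h\phi(x)=\int_{\mathcal K^{d_x}}\phi(x+hs)\prod_kK_h(s_k,x_k+hs_k)\,ds .$$
This tends to $\phi(x)$ by Assumption 2.2(iv) and bounded convergence. Since $|S_h\phi|\lesssim\|\phi\|_\infty$, convergence also holds in $L^2$. The norm bound and the density of continuous functions extend it to all $\phi$. ■

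**Lemma 2.** *For each fixed $\theta\in\Theta$, both $\|\hat A\theta-A\theta\|_n$ and $\|\hat A\Pi_n\theta-A\theta\|_n$ are $O_p(\rho_n)$.*

**Proof:** Write
$$\hat A\theta-A\theta=\hat E\big((\hat f-f)\theta\big)+\hat E(f\theta-A\theta)+(\hat E-I)A\theta .$$
The first term has norm $O_p(\rho_n)$ by Lemma 1(i), because $\hat E$ is a contraction. Given $X_1,\dots,X_n$, the coordinates of $f\theta-A\theta$ are independent, centered and bounded. The expected squared norm of the second term is therefore $\lesssim\operatorname{trace}(\hat E)/n\le k_n/n$. The third has norm at most $\|A\theta-p\|_n$ for any $p\in\mathcal P_n$, so it is $O_p(\eta_n)$ by Assumption 2.3(iii) and Markov's inequality. This proves the first claim. The second follows on taking $u=\Pi_n\theta-\theta$ in
$$\|\hat Au\|_n\le\|\hat f\|_n\|u\|_\infty,\qquad\|\hat f\|_n=O_p(1). \tag{18}$$
■

**Proof of Theorem 2.1:** Since $\hat m(\theta)=\hat E(A\theta_0-\hat A\theta)$, Lemma 2 gives $Q_n(\Pi_n\theta_0)=O_p(\rho_n^2)=o_p(\tau_n)$. Thus $\Pi_n\theta_0\in\hat\Theta_0$ with probability tending to one. On that event $M_n(\hat\theta_0)\le M_n(\Pi_n\theta_0)$, so Assumption 2.4(i) gives
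$$M(\hat\theta_0)\le M(\theta_0)+o_p(1).$$

Next, $\|\hat E\nu-\nu\|_n\le\|\hat A\theta_0-\nu\|_n=o_p(1)$, because $\hat A\theta_0$ lies in the range of $\hat E$. By Lemma 2 and the law of large numbers, for each fixed $\theta\in\Theta$,
$$Q_n^{1/2}(\theta)=\|\nu-A\theta\|_n+o_p(1)=Q^{1/2}(\theta)+o_p(1).$$
The function $Q^{1/2}$ is Lipschitz, and by (18) $Q_n^{1/2}$ is Lipschitz with an $O_p(1)$ constant. Covering the compact set $\Theta$ by finitely many small balls shows that the convergence is uniform. As $Q_n(\hat\theta_0)\le\tau_n$ with probability tending to one, we get $Q(\hat\theta_0)=o_p(1)$.

The function $D(\theta)\equiv Q(\theta)+\max\{M(\theta)-M(\theta_0),0\}$ is continuous on $\Theta$ and vanishes only at $\theta_0$. By compactness it is bounded away from zero outside each neighborhood of $\theta_0$. We have shown that $D(\hat\theta_0)=o_p(1)$, and consistency follows. ■

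**Lemma 3.** *Let $B_n$ be random functionals on the bounded Borel functions on $\mathcal Z$. Suppose each realization is linear and continuous under $\|\cdot\|_\infty$, and that $E[B_n^2(u)]\lesssim\|u\|_\infty^2$ for all nonrandom $u$. Then $\sup_\Theta|B_n(\theta)|=O_p(1)$. Moreover, $B_n(\hat\theta-\theta_0)=o_p(1)$ for any random $\hat\theta\in\Theta$ with $\|\hat\theta-\theta_0\|_\infty=o_p(1)$.*

**Proof:** For $l\ge0$, let $V_l$ be the space of functions on $\mathcal Z$ that agree with a polynomial of degree at most $\underline m$ on each half-open dyadic cube of side $2^{-l}$. These spaces are nested, and $\dim V_l\lesssim2^{ld_z}$.

Choose a basis $\{e_j\}$ of $V_l$ that diagonalizes the quadratic form $u\mapsto E[B_n^2(u)]$, with diagonal entries zero or one. When the entry is zero, $B_n(e_j)=0$ almost surely. For $u=\sum_jc_je_j$, the squares of the remaining coefficients sum to $E[B_n^2(u)]\lesssim\|u\|_\infty^2$. Put $W_{nl}\equiv(\sum_jB_n^2(e_j))^{1/2}$. By Cauchy–Schwarz, almost surely
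$$|B_n(u)|\lesssim W_{nl}\|u\|_\infty\quad\text{for all }u\in V_l, \tag{19}$$
and $E[W_{nl}]\le(\dim V_l)^{1/2}\lesssim2^{ld_z/2}$.

Now let $u$ belong to $\Theta$ or to $\Theta-\theta_0$. On each cube of side $2^{-l}$ that meets $\mathcal Z$, replace $u$ by its Taylor polynomial at a point of the intersection. By (8), the resulting $u_l\in V_l$ satisfies $\|u-u_l\|_\infty\lesssim2^{-lm}$. For any $J\ge0$, the series $u=u_J+\sum_{l>J}(u_l-u_{l-1})$ converges uniformly. Hence (19) gives, simultaneously for all such $u$,
$$|B_n(u)|\lesssim W_{nJ}\|u\|_\infty+\sum_{l\ge J}2^{-lm}W_{nl}. \tag{20}$$
Since $m>d_z/2$, the last sum has expectation $\lesssim2^{-J(m-d_z/2)}$. Taking $J=0$ proves the first claim. For the second, take $u=\hat\theta-\theta_0$. The first term in (20) is $o_p(1)$ for each fixed $J$, and Markov's inequality makes the sum arbitrarily small in probability, uniformly in $n$, for large $J$. ■

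**Proof of Theorem 3.1:** *The mean.* The residual $g-g_n$ is orthogonal to $\mathcal P_n$, and $\|g-g_n\|_2\lesssim\eta_n$ because $\tilde v\in\Theta$. Subtracting from $A\theta$ its projection onto $\mathcal P_n$ therefore gives
$$\sup_\Theta|E[(g-g_n)A\theta]|\lesssim\eta_n^2=o(n^{-1/2}). \tag{21}$$
By Assumption 3.1, $E[L_n(\theta)]=E[(g-g_n)A\theta]+E[g_n(f-f_h)\theta]$ for $\theta\in\Theta$. Also $\langle\nu,m_0\rangle=E[Y\theta_0]=E[g\nu]$, and $\nu=A\theta_0$. Using (21), Lemma 1(i) and $\|g_n\|_2\le\|g\|_2$, we obtain
$$\sup_\Theta|E[L_n(\theta)]|=o(n^{-1/2}),\qquad E[g_n\nu]=\langle\nu,m_0\rangle+o(n^{-1/2}). \tag{22}$$

*The variance.* For bounded Borel $u$, let $B_n(u)\equiv\sqrt n\{L_n(u)-E[L_n(u)]\}$, with the expectation taken at fixed $u$. Each realization of $B_n$ is linear and continuous. By (5) and (12), $L_n(u)$ is the average over ordered pairs $i\ne j$ of
$$H_{ij}\equiv u(Z_i)\{Y_i-g_n(X_i)\kappa_h(X_i,X_j)\}.$$
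The conditional means of $H_{ij}$ are
$$E[H_{ij}|O_i]=u(Z_i)\{Y_i-g_n(X_i)f_h(X_i)\},\qquad E[H_{ij}|O_j]=E[Yu]-S_h(g_nAu)(X_j).$$
The residual $H_{ij}-E[H_{ij}|O_i]-E[H_{ij}|O_j]+E[H_{ij}]$ has mean zero given either observation. Residuals from different unordered pairs are therefore uncorrelated. Each has second moment at most $E[H_{ij}^2]\lesssim h^{-d_x}\|u\|_\infty^2$, by Lemma 1(i). Consequently
$$B_n(u)=\mathbb G_n\big[u(Y-g_nf_h)-S_h(g_nAu)\big]+R_n(u),\qquad E[R_n^2(u)]\lesssim\frac{\|u\|_\infty^2}{nh^{d_x}}. \tag{23}$$
By Lemma 1, the function in brackets has $L^2$ norm $\lesssim\|u\|_\infty$. Since $nh^{d_x}\to\infty$, it follows that $E[B_n^2(u)]\lesssim\|u\|_\infty^2$. Lemma 3 and (22) now give $\sup_\Theta|L_n(\theta)|=O_p(n^{-1/2})$.

*The limit.* Lemma 3 and Theorem 2.1 give $B_n(\hat\theta_0)=B_n(\theta_0)+o_p(1)$. By (22), and by (23) with $u=\theta_0$, the left side of (15) equals
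$$B_n(\theta_0)+\mathbb G_n[g_n\nu]+o_p(1)=\mathbb G_n\big[\theta_0(Y-g_nf_h)+(I-S_h)(g_n\nu)\big]+o_p(1).$$
We have $g_n\to g$ in $L^2$ and $f_h\to f$ uniformly, so $\theta_0(Y-g_nf_h)\to\varphi$ in $L^2$. By Lemma 1(ii),
$$\|(I-S_h)(g_n\nu)\|_2\lesssim\|g_n-g\|_2+\|(I-S_h)(g\nu)\|_2\to0 .$$
These functions are nonrandom, so Chebyshev's inequality shows that the left side of (15) is $\mathbb G_n[\varphi]+o_p(1)$. Since $E[\varphi]=0$, this proves (15). ■

**Proof of Theorem 3.2:** Insert (13) in the inequality $C_n(\hat v)\le C_n(\Pi_n\tilde v)$ to get
$$\|\hat A\hat v-g_n\|_n^2\le\|\hat A\Pi_n\tilde v-g_n\|_n^2+4\sup_\Theta|L_n(\theta)| .$$
Lemma 2 gives $\|\hat A\Pi_n\tilde v-g\|_n=O_p(\rho_n)$, and Markov's inequality gives $\|g-g_n\|_n=O_p(\eta_n)$. By Theorem 3.1, the right side is therefore $O_p(\rho_n^2+n^{-1/2})=O_p(n^{-1/2})$.

With probability tending to one, $\|\hat m(\hat\theta_0)\|_n^2\le\tau_n$ by (7) and Theorem 2.1. Cauchy–Schwarz then bounds the last term of (14) by
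$$O_p(n^{-1/4})\,\tau_n^{1/2}=o_p(n^{-1/2}).$$
Equations (14) and (15) give the expansion in (16), and the central limit theorem gives its limit. ■
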